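\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\vt}{v^*}
\newcommand{\vh}{\hat v}
\newcommand{\vl}{\underline v}
\newcommand{\vu}{\overline v}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\envy}{envy}
\DeclareMathOperator{\sgn}{sgn}

\title{Fair and Efficient Division Under Inaccurate Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When preferences are known exactly, some lottery over allocations is both envy-free in expectation and Pareto optimal. We study how much of this guarantee survives when the reported values contain worst-case noise. Our first result is that the fairness guarantee survives intact. For arbitrary valuations and any symmetric feasibility constraint, one lottery is \emph{exactly} envy-free in expectation for \emph{every} profile consistent with the reports. If bundle values are accurate to within $\pm\eps$, no other lottery improves all $n$ agents by more than $2n\eps$. For additive goods with relative noise $\eps\le 1/(4n)$, we compute in polynomial time a lottery that is envy-free in the same sense and $(1+O(n\eps))$-Pareto optimal. A loss of order $n\eps$ is necessary.

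We then determine the trade-off between efficiency and envy in the realized allocation. Consider additive goods with reports in $[1,3]$, relative noise $\eps\le1$, and $r\ge\ln n$ items per agent. The least expected maximum envy that a randomized algorithm can guarantee is $\Theta(1+\eps\sqrt{r\ln n})$. For every envy target $E$ between a large constant multiple of this quantity and a small constant multiple of $\eps r$, the optimal loss in Pareto efficiency is
\[
\Theta\Big(\min\Big\{1,\ \frac{\eps^2r}{E}\ln\Big(1+\frac{nE}{\eps r}\Big)\Big\}\Big).
\]
The upper bound uses a fixed-point theorem. A polynomial-time version has $\ln(1+n)$ in place of the logarithm.
\end{abstract}

\section{Introduction}

The basic positive result of fair division is that fairness need not be wasteful. \citet{varian} showed that a competitive equilibrium from equal incomes is envy-free and Pareto optimal. For indivisible items, lotteries achieve both properties in expectation \citep{hz}, even for arbitrary valuations \citep{coletao}. For additive goods, Pareto optimality is also compatible with envy-freeness up to one item \citep{mnw,bkv}. All of these results take the agents' numerical values as given.

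People rarely know such values precisely. \citet{dang} therefore proposed to allocate using noisy reports, and to measure envy using the unknown true values. Suppose that $m$ items are divided among $n$ agents, the values lie in $[0,b]$, and each report is off by at most $\eps$. They show that Round-Robin has envy at most $2\eps\lceil m/n\rceil+b$, and that no deterministic algorithm guarantees less than $2\eps m/n$.

These bounds concern envy alone, and Round-Robin uses only the order of the reports. A main reason to ask for numbers is to find efficient allocations. With noisy numbers, each of the two goals is easy by itself. Assigning every item uniformly at random is envy-free in expectation whatever the true values are, but it forgoes all gains from trade. A competitive equilibrium for the reports is nearly efficient, but it may give disjoint bundles to two agents with almost equal reports, and then the noise decides who envies whom.

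In this paper we ask to what extent the two goals can be met together. We give bounds that are tight up to absolute constants.

\subsection{Our Contributions}

Throughout, the true values and the noise are worst-case, and both are fixed before the algorithm draws its random bits. Relative noise $\eps$ means that every report is correct up to a factor $e^{\pm\eps}$. For reports in a fixed range such as $[1,3]$, this agrees with the additive noise of \citet{dang} up to a constant factor in $\eps$.

\medskip\noindent
\textbf{Exact envy-freeness.} Call a lottery \emph{robustly envy-free} if it is envy-free in expectation for every profile consistent with the reports.

\begin{itemize}[leftmargin=*]
\item We prove a noise-tolerant form of the existence theorem for fair and efficient lotteries (Theorem~\ref{thm:general}). It allows arbitrary set functions, arbitrary error bounds on bundles, and any feasibility constraint that is invariant under exchanging bundles. There is always a robustly envy-free lottery such that no other lottery improves every agent $i$ by more than $2U_i$. Here $U_i$ is the largest total error that agent $i$ can make on the bundles of one allocation. The constant $2$ is optimal. The proof maximizes weighted welfare minus a penalty that pulls the other agents' bundles toward each agent's own. Under a permutation of the bundles, the penalty falls by exactly the amount that the noise could add to the weighted envy.

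\item For additive goods we obtain a multiplicative guarantee in polynomial time (Theorem~\ref{thm:additive}). If the agents' relative $\ell_1$ uncertainties sum to $\sigma<1$, a robustly envy-free lottery attains a $1-\sigma$ fraction of the optimal Nash welfare. Relative noise $\eps$ gives $\sigma\le2n\eps$, and a loss of $\Omega(\min\{1,n\eps\})$ is unavoidable (Theorem~\ref{thm:lower}). So, in the worst case, exact fairness with vanishing loss is possible precisely when $n\eps\to0$.
\end{itemize}

\noindent
\textbf{Trading envy for efficiency.} Next we consider additive goods with relative noise $\eps\le1$, and allow some envy.

\begin{itemize}[leftmargin=*]
\item For every $K\ge1$, envy in expectation can be reduced to an $O(\eps/K)$ fraction of the agent's expected value plus her proportional share. Every realized allocation is then Pareto optimal up to a factor $e^\delta$, where
\[
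\delta=6\eps K\ln(1+n/K).
\]
If $\delta\le3$, or if the reports lie in $[1,3]$, the realized envy obeys the same bound with high probability, up to the value of $O(1+\eps K\ln n)$ items (Theorem~\ref{thm:upper}). We build a market in which shares respond smoothly to bids. In this market, the margin by which an agent prefers her own bundle pays for the variance of the rounding. Hence the rounding only has to control each agent's value for her own bundle, and no term polynomial in $n$ arises. With $\ln(1+n)$ in place of $\ln(1+n/K)$, the construction takes time polynomial in $n,m,K$ and $1/\eps$.

\item The loss is optimal up to an absolute constant as long as it is bounded (Theorem~\ref{thm:lower}). For reports in $[1,3]$ and $m\ge n\ln n$, this yields the frontier stated in the abstract (Theorem~\ref{thm:frontier}). In particular, the best envy guarantee of a randomized algorithm on these instances is $\Theta(1+\eps\sqrt{(m/n)\ln n})$, whereas deterministic algorithms incur envy $\Omega(\eps m/n)$.
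\end{itemize}

\subsection{Additional Related Work}

Besides \citet{dang}, the closest work is that of \citet{murray}. They compute market equilibria for buyers who maximize their worst-case utility over an uncertainty set. They bound worst-case envy by twice the $\ell_1$ width of that set, whereas we make it zero or trade it against efficiency. Envy-freeness for all utilities consistent with a \emph{ranking} is well studied \citep{bm,bel}. \citet{ppz} consider rent division with uncertain values, and \citet{li} study noisy queries for two agents. For exact values, \citet{bobw} combine efficiency with fairness in expectation and approximate fairness in every outcome. If only envy matters, rounding the equal division with a subgaussian discrepancy algorithm such as that of \citet{als} already gives a noise term of order $\eps\sqrt m$, up to logarithms, for fixed $n$. That approach has an additive term polynomial in $n$ and no efficiency guarantee.

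Our proofs use several known ideas. The fixed point over welfare weights and the exchange along envy cycles follow \citet{varian} and \citet{coletao}. The additive notion of approximate efficiency in Theorem~\ref{thm:general} appears in \citet{emz}. Sharing equally along a chain of overlapping intervals was used by \citet{joseph} for fair bandit learning. Our market combines shares that grow as a power of the bid \citep{gpt}, nonlinear prices \citep{ghp}, and the payment formula of \citet{myerson}. \citet{epasto} prove a related trade-off between accuracy and smoothness for a single soft maximum. Our rounding lemma is an elementary variant of a result of \citet{bansal}, who adds concentration to the rounding of \citet{lst}. We analyze it with a concave estimator, as in \citet{ho}. The lower bound uses the hypercube method of \citet{assouad}.

\section{Preliminaries}

There is a set $[n]$ of $n\ge2$ agents and a set $[m]$ of indivisible items. Agent $i$ has a true valuation $\vt_i$, and the algorithm sees only a report $\vh_i$. Except in Section~\ref{sec:general}, valuations are additive, with nonnegative item values $\vt_{ij}$ and $\vh_{ij}$. We write $\cS$ for the probability simplex in $\R^n$, and $a^+=\max\{a,0\}$.

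\paragraph{Allocations.} An allocation $A=(A_1,\dots,A_n)$ is a partition of $[m]$. A fractional allocation is a matrix $x\in[0,1]^{n\times m}$ whose columns sum to one. Its $k$-th row $x_k$ has value $v_i(x_k)=\sum_jv_{ij}x_{kj}$ to agent $i$. Fractional allocations are exactly the marginals of lotteries, and we regard an allocation as a fractional allocation with entries in $\{0,1\}$.

\paragraph{Fairness and Efficiency Notions.} The maximum envy of $x$ is $\envy(x)=\max_{i,k}\{\vt_i(x_k)-\vt_i(x_i)\}\ge0$, and $x$ is envy-free if this is zero. For $\alpha\ge1$, we call $x$ \emph{$\alpha$-Pareto optimal} if no fractional allocation $y$ has $\vt_i(y_i)\ge\alpha\vt_i(x_i)$ for all $i$, with at least one strict inequality.

\paragraph{Inaccurate Preference Model.} A profile is \emph{consistent} if it obeys the given error bounds, which the algorithm knows. Under \emph{relative noise} $\eps\in(0,1]$, this means
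\[
e^{-\eps}\vh_{ij}\le\vt_{ij}\le e^{\eps}\vh_{ij}\qquad\text{for all }i,j.
\]
In this model we assume that the report matrix has no zero row or column. For reports in $[1,3]$, the model allows every additive error of size at most $\eps/2$, and none larger than $6\eps$.

\begin{definition}[Robust envy-freeness]
A lottery is \emph{robustly envy-free} if $\E[\vt_i(A_i)]\ge\E[\vt_i(A_k)]$ for all agents $i,k$ and all consistent profiles $\vt$.
\end{definition}

For additive valuations this property depends only on the marginals, so we apply the term to fractional allocations as well.

\section{Exact Envy-Freeness}

Section~\ref{sec:general} proves the existence theorem for arbitrary valuations. Section~\ref{sec:additive} gives a multiplicative guarantee and an algorithm for additive goods.

\subsection{Arbitrary Valuations}\label{sec:general}

Let $\mathcal F$ be a nonempty family of $n$-tuples of disjoint bundles that is closed under permuting the bundles. The reports $\vh_i:2^{[m]}\to\R$ are arbitrary. Given error bounds $\Delta_i:2^{[m]}\to\R_{\ge0}$, a profile is consistent if $|\vt_i(S)-\vh_i(S)|\le\Delta_i(S)$ for all $i$ and $S$. Define
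\[
U_i=\max_{A\in\mathcal F}\sum_{k=1}^n\Delta_i(A_k).
\]
An error of $\eps$ per bundle gives $U_i=n\eps$, and an error of $\eps$ per item gives $U_i\le m\eps$. In this subsection we identify a lottery with the tuple $x=(x_1,\dots,x_n)$, where $x_k$ is the distribution of agent $k$'s bundle. We extend valuations linearly by $v(z)=\sum_Sv(S)z(S)$.

\begin{theorem}\label{thm:general}
There are a robustly envy-free lottery $x$ over $\mathcal F$ and weights $w\in\cS$ such that, for every consistent profile and every lottery $y$ over $\mathcal F$,
\[
\sum_iw_i\big(\vt_i(y_i)-\vt_i(x_i)\big)\le2\sum_iw_iU_i.
\]
In particular, no lottery improves every agent $i$ by more than $2U_i$.
\end{theorem}

\begin{proof}
The lotteries form a polytope $\mathcal X$ that is closed under permuting components. Define the seminorms $\|z\|_i=\sum_S\Delta_i(S)|z(S)|$. The largest envy of $i$ for $k$ over all consistent profiles is
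\[
e_{ik}(x)=\vh_i(x_k-x_i)+\|x_k-x_i\|_i.
\]
Let $e_i(x)=\max_ke_{ik}(x)\ge0$, and put
\[
\Phi(y;x,w)=\sum_iw_i\Big(\vh_i(y_i)-\sum_{k\ne i}\|y_k-x_i\|_i\Big).
\]
This function is continuous, and it is concave in $y$. Hence the correspondence
\[
(x,w)\ \mapsto\ \argmax_{y\in\mathcal X}\Phi(y;x,w)\ \times\ \argmax_{w'\in\cS}\sum_iw'_ie_i(x)
\]
has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $(x,w)$.

\emph{Fairness.} Let $\rho$ be a permutation of the agents, and let $y_k=x_{\rho(k)}$. For each $i$,
\[
\sum_{k\ne i}\|y_k-x_i\|_i=\sum_{k\ne i}\|x_k-x_i\|_i-\|x_{\rho(i)}-x_i\|_i.
\]
Therefore
\begin{equation}\label{eq:cycle}
\sum_iw_i\,e_{i\rho(i)}(x)=\Phi(y;x,w)-\Phi(x;x,w)\le0.
\end{equation}
Suppose that $M=\max_ie_i(x)$ is positive. By the choice of $w$, every agent $i$ of positive weight has $e_i(x)=M$. Let her point to an agent $k$ with $e_{ik}(x)=M$. Let every agent of weight zero point to an agent of positive weight. The resulting graph has a cycle, and this cycle contains an agent of positive weight. The permutation that follows the cycle and fixes everyone else violates \eqref{eq:cycle}. So $M=0$, and $x$ is robustly envy-free.

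\emph{Efficiency.} For any lottery $y$, the inequality $\Phi(y;x,w)\le\Phi(x;x,w)$ and the triangle inequality give
\[
\sum_iw_i\vh_i(y_i-x_i)\le\sum_iw_i\sum_{k\ne i}\|y_k-x_k\|_i.
\]
Replacing $\vh_i$ by $\vt_i$ adds at most $w_i\|y_i-x_i\|_i$ to the $i$-th term on the left. Finally, $\sum_k\|y_k-x_k\|_i\le\sum_k\|y_k\|_i+\sum_k\|x_k\|_i\le2U_i$.
\end{proof}

The constant $2$ cannot be lowered, even for additive values in $[0,1]$. Let $\mathcal F$ consist of all partitions, let $m\ge n$, and allow an error of $\eps\le1/(10m)$ per item, so that $U_i=m\eps$. All reports equal $\eps$, except that each agent $k\ge2$ reports $1/2$ for item $k$. For any item $j$, agent $1$ might value only that item. Robust envy-freeness thus forces her probability of receiving $j$ to be at least that of every other agent. The others might have strictly positive values, so all these probabilities equal $1/n$. Now suppose that agent $1$ values every item at $2\eps$ and the other reports are exact. Give item $k$ to agent $k$ for $k\ge2$, and give the rest to agent $1$. Each agent $k\ge2$ gains at least $1/5\ge2U_k$, and agent $1$ gains $2U_1(1-1/n)(1-n/m)$.

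\subsection{Additive Valuations}\label{sec:additive}

Now suppose that each $\vt_{ij}$ is known to lie in an interval $[\vl_{ij},\vu_{ij}]\subseteq\R_{\ge0}$, and that $\vu_i([m])>0$ for all $i$. The total relative uncertainty is
\[
\sigma=\sum_i\frac{\vu_i([m])-\vl_i([m])}{\vu_i([m])}.
\]
Under relative noise $\eps$, we have $\sigma=n(1-e^{-2\eps})\le2n\eps$.

\begin{theorem}\label{thm:additive}
If $\sigma<1$, there is a robustly envy-free fractional allocation $x$ such that, for every consistent profile and every fractional allocation $y$,
\[
\frac1n\sum_i\frac{\vt_i(y_i)}{\vt_i(x_i)}\le\frac1{1-\sigma}.
\]
For rational input and $\xi\in(0,1)$, a robustly envy-free $x$ that satisfies this bound up to an additive $\xi$ can be computed in time polynomial in the input size and $\log(1/\xi)$.
\end{theorem}

The bound implies that $x$ is $(1-\sigma)^{-1}$-Pareto optimal. By the AM--GM inequality, its Nash welfare $\prod_i\vt_i(x_i)^{1/n}$ is at least $1-\sigma$ times the optimum.

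To prove the theorem, we sell each item separately for artificial money, and scale the bids so that everyone spends the same amount. The next lemma provides the scaling. We will use it again in Section~\ref{sec:tradeoff}.

\begin{lemma}\label{lem:equal}
For each item $j$ and each $w\in\cS$, let $R_j(w)\subseteq\cS\times\R^n_{\ge0}$ be a nonempty set of pairs (shares, payments). Assume that each $R_j$ has a compact graph and that agents of weight zero pay nothing. Assume also that, for every $w$, every choice of one pair per item has positive total payment. Then there are strictly positive weights $w$ and a pair in the convex hull of each $R_j(w)$ such that all agents have the same total payment $P>0$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, taking convex hulls keeps the graphs compact. It also preserves the other assumptions. Map $w$ to the product of these hulls, and map a choice of pairs to the set of $w\in\cS$ that minimize $\sum_iw_i\Pi_i$, where $\Pi_i$ is the total payment of $i$. Kakutani's theorem gives a fixed point. There, every agent of positive weight pays $\min_i\Pi_i$. If some weight were zero, this minimum would be zero and nobody would pay anything, a contradiction. So all weights are positive and all payments are equal.
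\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
For an item $j$, consider a nonempty set $S$ of agents and a price $p\ge0$ such that
\[
w_i\vl_{ij}\ge p\quad(i\in S),\qquad w_i\vu_{ij}\le p\quad(i\notin S),\qquad
p\ge\max_iw_i\vu_{ij}-\sum_iw_i(\vu_{ij}-\vl_{ij}).
\]
Such a choice exists. Take the highest connected component of the union of the intervals $[w_i\vl_{ij},w_i\vu_{ij}]$, let $p$ be its left endpoint, and let $S$ be the agents whose intervals lie in it. Divide the item equally among $S$, and charge $\pi_{ij}=px_{ij}$. Let $R_j(w)$ consist of the pairs obtained from all valid choices of $(S,p)$. Its graph is compact. For every consistent profile and all $i,k$,
\begin{equation}\label{eq:local}
w_i\vt_{ij}(x_{kj}-x_{ij})\le\pi_{kj}-\pi_{ij},\qquad\pi_{ij}\le w_i\vl_{ij}x_{ij}.
\end{equation}
Let $W=\sum_j\max_iw_i\vu_{ij}>0$. Since $w_i\vu_i([m])\le W$ for each $i$, the total payment is at least $(1-\sigma)W$. So Lemma~\ref{lem:equal} applies, and $P\ge(1-\sigma)W/n$.

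The inequalities \eqref{eq:local} are preserved under convex combinations. Summing the first over the items shows that $x$ is robustly envy-free. Summing the second gives $w_i\vl_i(x_i)\ge P$. Hence
\[
\frac1n\sum_i\frac{\vt_i(y_i)}{\vt_i(x_i)}\ \le\ F(x):=\frac1n\sum_j\max_i\frac{\vu_{ij}}{\vl_i(x_i)}\ \le\ \frac W{nP}\ \le\ \frac1{1-\sigma}.
\]

For the algorithm, note that the robustly envy-free fractional allocations form a nonempty polytope. It is cut out by the constraints
\[
\sum_j\max\big\{\vl_{ij}(x_{kj}-x_{ij}),\ \vu_{ij}(x_{kj}-x_{ij})\big\}\le0\qquad(i,k\in[n]),
\]
which are easy to separate. On this polytope $\vl_i(x_i)\ge\vl_i([m])/n>0$, so $F$ is convex with a Lipschitz constant of polynomial bit length. The ellipsoid method \citep{gls} finds a point of the polytope at which $F$ is within $\xi$ of its minimum.
\end{proof}

\section{Trading Envy for Efficiency}\label{sec:tradeoff}

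This section concerns additive goods with relative noise $\eps\in(0,1]$. For $K\ge1$, define
\[
\phi(K)=K\ln(1+n/K).
\]
The function $\phi$ is increasing and $\phi(K)/K$ is decreasing. Moreover, $1\le\phi(K)\le n$ and $\phi(K)\ge\min\{K,n\}\ln2$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $K\ge1$ and $\delta=6\eps\phi(K)$. For all reports there is a random allocation $A$, with marginals $x$, that has the following properties for every consistent profile. Write $\mu_i=\vt_i(x_i)+\vt_i([m])/n$ and $b_i=\max_j\vt_{ij}$.
\begin{enumerate}[leftmargin=*]
\item Both $x$ and every realization of $A$ are $e^\delta$-Pareto optimal.
\item For all $i,k$, we have $\vt_i(x_k)-\vt_i(x_i)\le5\eps\mu_i/K$.
\item Suppose that $\delta\le3$, or that all reports lie in $[1,3]$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\vt_i(A_k)-\vt_i(A_i)\le\frac{6\eps\mu_i}K+Cb_i\Big(1+\eps K\ln\frac n\beta\Big)\qquad\text{for all }i,k,
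\]
where $C$ is an absolute constant.
\end{enumerate}
If instead $\delta=6\eps K\ln(1+n)$, a random allocation with these properties can be sampled with $\mathrm{poly}(n,m,K,1/\eps)$ arithmetic operations, counting powers as operations.
\end{theorem}

Section~\ref{sec:market} constructs $x$, and Section~\ref{sec:round} rounds it. Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:frontier} combines the two.

\subsection{A Smoothed Market}\label{sec:market}

Let $q=1/(\eps K)$. We first describe the sale of one item, given bids $u_1,\dots,u_n\ge0$ with maximum $u_{\max}>0$. A \emph{cutoff} is a number $p\in[0,u_{\max})$ such that no bid lies in the open interval $(e^{-\eps}p,e^\eps p)$. Zero is always a cutoff. Given a cutoff, define
\[
g(s)=\frac1n\big((s/\lambda)^q-1\big)^+\,\mathbf 1[s>p],
\]
where $\lambda\in(0,u_{\max})$ is the unique number for which $\sum_ig(u_i)=1$. Agent $i$ receives a share $x_i$ and pays $\pi_i$, where
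\[
x_i=g(u_i),\qquad\pi_i=u_ig(u_i)-\int_0^{u_i}g(s)\,ds.
\]
Note that $0\le\pi_i\le u_ix_i$, and that $\pi_i>0$ whenever $x_i>0$. Since $g$ is nondecreasing,
\[
D(t,u):=\int_u^t\big(g(s)-g(u)\big)\,ds\ \ge0\qquad(t,u\ge0).
\]
This is what a buyer of value $t$ loses by taking the share and payment meant for bid $u$. The next lemma shows that the loss is of second order at her own noisy bid. At any other bid, it is large enough to cover an exponential moment. Let $\psi(a)=e^a-1-a$.

\begin{lemma}\label{lem:item}
For all agents $i,k$ and all $t\ge0$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $t(x_k-x_i)+D(t,u_k)=\pi_k-\pi_i+D(t,u_i)$.
\item If $e^{-\eps}u_i\le t\le e^\eps u_i$, then $D(t,u_i)\le\frac{4\eps}K\,t\,(x_i+\frac1n)$.
\item If $\theta>0$ and $\theta\max\{t,u_k\}\le q$, then $x_k\,\psi(\theta(t-u_k))\le\theta D(t,u_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
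(a) The quantity $tx_k-\pi_k+D(t,u_k)$ equals $\int_0^tg$, which does not depend on $k$.

(b) If $u_i\le e^{-\eps}p$, then $t\le p$ and $D(t,u_i)=0$. Otherwise $u_i>0$ and $u_i\ge e^\eps p$, so every $s$ strictly between $u_i$ and $t$ exceeds $p$. For such $s$,
\[
|g(s)-g(u_i)|\le\frac1n\Big(\frac{u_i}\lambda\Big)^q\,\big|(s/u_i)^q-1\big|\le\Big(x_i+\frac1n\Big)(e^{1/K}-1)\le\frac2K\Big(x_i+\frac1n\Big).
\]
It remains to note that $|t-u_i|\le2\eps\min\{t,u_i\}$.

(c) We may assume that $x_k>0$. Write $u=u_k$. The ratio $g(s)/s^q$ is nondecreasing. For $u\le s\le t$, we have $q\ln(s/u)\ge q(s-u)/s\ge\theta(s-u)$, and so $g(s)\ge x_ke^{\theta(s-u)}$. For $t<s\le u$, we have $q\ln(s/u)\le q(s-u)/u\le\theta(s-u)$, and so $g(s)\le x_ke^{\theta(s-u)}$. In both cases,
\[
D(t,u)\ge x_k\int_u^t\big(e^{\theta(s-u)}-1\big)\,ds=\frac{x_k}\theta\,\psi(\theta(t-u)).\qedhere
\]
\end{proof}

A \emph{market} consists of weights $w_i>0$, which define bids $u_{ij}=w_i\vh_{ij}$, and of a finitely supported distribution over cutoffs for each item $j$. We write $x_{ij}$, $\pi_{ij}$ and $D_j(t,u)$ for the averages of the above quantities over this distribution, and we let $\Pi_i=\sum_j\pi_{ij}$. By linearity, Lemma~\ref{lem:item} holds for the averages.

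\begin{lemma}\label{lem:market}
Let $\delta=6\eps\phi(K)$ and $\xi=\eps/(4K)$. There is a market with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For some $P>0$, every $\Pi_i$ lies in $[(1-\xi)P,P]$.
\item Every function $g$ used for item $j$ vanishes on $[0,e^{-2\delta/3}\max_iu_{ij}]$.
\item If all reports lie in $[1,3]$, then $w_i\le4w_k$ for all $i,k$.
\end{enumerate}
For $\delta=6\eps K\ln(1+n)$, such a market can be found with $\mathrm{poly}(n,m,K,1/\eps)$ operations.
\end{lemma}

\begin{proof}
We prove existence here. The algorithm appears in Appendix~\ref{app}.

Sort the bids on an item as $u_{(1)}\ge\dots\ge u_{(n)}$, put $u_{(n+1)}=0$, and suppose that $u_{(1)}>0$. Call $\ell\in[n]$ \emph{admissible} if
\[
u_{(a+1)}\ge e^{-2\eps}u_{(a)}\quad\text{for all }a<\ell,\qquad\text{and}\qquad u_{(\ell+1)}\le e^{-2\eps}u_{(\ell)}.
\]
The smallest index that meets the second condition is admissible. For admissible $\ell$, the number $p=e^{-\eps}u_{(\ell)}$ is a cutoff.

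For $w\in\cS$, let $R_j(w)$ consist of the shares and payments produced by these cutoffs. If all bids on $j$ vanish, let $R_j(w)=\cS\times\{0\}$. To see that the graph is compact, take a convergent sequence of bid vectors with the same admissible index $\ell$. If the limit is zero, the payments tend to zero. Otherwise $\ell$ is admissible in the limit and $u_{(\ell)}>u_{(\ell+1)}$ there. The set of bidders above $p$ is then eventually constant, so the shares and payments converge to those of the limit. For every $w\in\cS$ some bid is positive, so the total payment is positive. Lemma~\ref{lem:equal} now gives a market in which all $\Pi_i$ are equal. This proves (i).

For (ii), recall that $g$ vanishes on $[0,\max\{p,\lambda\}]$. If $\ell\le K$, then $p\ge e^{-2\eps\min\{K,n\}}u_{\max}$. If $\ell>K$, then $K<n$, and the top $\lceil K\rceil$ bids exceed $p$ and are at least $e^{-2\eps K}u_{\max}$. Their shares sum to at most one, so
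\[
K\big(e^{-2}(u_{\max}/\lambda)^q-1\big)\le n,\qquad\text{that is,}\qquad\ln(u_{\max}/\lambda)\le2\eps K+\eps\phi(K).
\]
In both cases, $\ln(u_{\max}/\max\{p,\lambda\})\le2\eps\min\{K,n\}+\eps\phi(K)\le4\eps\phi(K)$.

For (iii), suppose that $w_i>4w_k$. Then $i$ outbids $k$ on every item. For fixed $g$, the payment is nondecreasing in the bid, and strictly increasing where it is positive. So $\Pi_i>\Pi_k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, parts 1 and 2]
Let $x$ be the shares in the market of Lemma~\ref{lem:market}. By (ii), $x_{kj}>0$ implies $u_{kj}\ge e^{-2\delta/3}\max_iu_{ij}$. So for any fractional allocation $z$ whose support is contained in that of $x$, and any fractional allocation $y$,
\[
\sum_iw_i\vt_i(y_i)\le e^\eps\sum_j\max_iu_{ij}\le e^{2\eps+2\delta/3}\sum_iw_i\vt_i(z_i).
\]
The weights are positive and $2\eps\le\delta/3$. This proves part 1 for every lottery with marginals $x$.

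Fix an agent $i$, and let $t=w_i\vt_i$, with item values $t_j$. By (i) and $\xi\le1/4$,
\[
\Pi_k-\Pi_i\le\frac\xi{1-\xi}\,\Pi_i\le\frac{e\,\xi}{1-\xi}\,t(x_i)\le\frac\eps K\,t(x_i).
\]
Summing Lemma~\ref{lem:item}(a) over the items and applying Lemma~\ref{lem:item}(b), we obtain
\begin{equation}\label{eq:key}
t(x_k)-t(x_i)+\sum_jD_j(t_j,u_{kj})\le\frac{5\eps}K\,w_i\mu_i.
\end{equation}
Part 2 follows because $D_j\ge0$.
\end{proof}

\subsection{Rounding the Market}\label{sec:round}

We now use the sum in \eqref{eq:key} to absorb the rounding error. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:round}
Let $x$ be a fractional allocation. Partition the agent--item pairs in its support into blocks, and give each such pair $f$ a weight $\alpha_f>0$. With polynomially many operations, one can sample an allocation $X$ with $\E X=x$, together with a vector $Y$ with entries in $[0,1]$, such that the following hold for every block $Q$.
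\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $X$ and $Y$ differ in at most two coordinates of $Q$, and $\sum_{f\in Q}\alpha_fY_f=\sum_{f\in Q}\alpha_fx_f$.
\item For every fixed $a\in\R^Q$ and $L>0$,
\[
\Pr\Big[\sum_{f\in Q}a_f(Y_f-x_f)>\sum_{f\in Q}x_f\psi(a_f)+4L\Big]\le e^{-L}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 3]
For each agent $k$ and integer $c$, define the \emph{class}
\[
I_{k,c}=\{j:\ x_{kj}>0,\ 2^{c-1}<u_{kj}\le2^c\}.
\]
Its \emph{mass} is $\sum_{j\in I_{k,c}}x_{kj}$. A class is \emph{heavy} if its mass is at least one, and \emph{light} otherwise. Each heavy class forms a block, with weights $u_{kj}$. List the nonempty light classes of agent $k$ in decreasing order of $c$. Group them greedily into consecutive blocks of mass in $[1,2)$, where the last block may have smaller mass. These light blocks have unit weights. Let $A$ be the allocation given by Lemma~\ref{lem:round}. By part (a) of that lemma, an agent receives at most four items from each of her light blocks.

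Fix a consistent profile and an agent $i$. Let $t=w_i\vt_i$ and $B=w_ib_i$, so that $t_j\le B$ and $u_{ij}\le eB$ for all $j$. Under either hypothesis of part 3, Lemma~\ref{lem:market} gives
\begin{equation}\label{eq:comparable}
x_{kj}>0\quad\Longrightarrow\quad\max_{k'}u_{k'j}\le12u_{kj}\quad\Longrightarrow\quad t_j\le33u_{kj}.
\end{equation}
Let $c_0$ be the largest integer with $2^{c_0-1}<60B$. Call a class \emph{small} if $c\le c_0$, and \emph{large} otherwise. Put
\[
L=\ln(2n^2/\beta),\qquad L_c=L+c_0-c,\qquad\theta_c=q/(33\cdot2^c).
\]
Summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_{c\le c_0}2^c=O(B),\qquad\sum_{c\le c_0}\frac{L_c}{\theta_c}=O\Big(\frac{BL}q\Big),\qquad\sum_{c\le c_0}e^{-L_c}\le\frac\beta{n^2}.
\end{equation}
We first bound $t(A_k)$ from above for $k\ne i$, treating three kinds of classes in turn.

\medskip\noindent\textbf{Large classes.} If the reports lie in $[1,3]$, then $u_{kj}\le12u_{ij}\le33B$, and all large classes are empty. If $\delta\le3$, then for an item $j$ in a large class, every $g$ vanishes on $[0,u_{kj}/12]$. Hence
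\[
D_j(t_j,u_{kj})\ge(u_{kj}/12-B)\,x_{kj}\ge4Bx_{kj}.
\]
From a heavy class of mass $M$, agent $k$ receives at most $2M+2\le4M$ items, because its weights are within a factor of two of each other. Among the light blocks that contain a large class, all but at most one consist only of large classes and have mass at least one. So the number of items she receives from large classes is at most four times their total mass, plus four. These items contribute at most $\sum_jD_j(t_j,u_{kj})+4B$ to $t(A_k)$, where the sum is over the large classes.

\medskip\noindent\textbf{Small light classes.} By \eqref{eq:comparable}, such a class contributes at most $4\cdot33\cdot2^c$. The total is $O(B)$.

\medskip\noindent\textbf{Small heavy classes.} Let $I=I_{k,c}$. Apply Lemma~\ref{lem:round} with $a_j=\theta_c(t_j-u_{kj})$, and then Lemma~\ref{lem:item}(c), whose hypothesis holds by \eqref{eq:comparable}. With probability at least $1-e^{-L_c}$,
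\[
\sum_{j\in I}t_j(Y_{kj}-x_{kj})=\sum_{j\in I}(t_j-u_{kj})(Y_{kj}-x_{kj})\le\sum_{j\in I}D_j(t_j,u_{kj})+\frac{4L_c}{\theta_c}.
\]
Passing from $Y$ to $A$ adds at most $66\cdot2^c$.

\medskip
Combining the three cases with \eqref{eq:sums}, we get that with probability at least $1-\beta/n^2$,
\begin{equation}\label{eq:other}
t(A_k)\le t(x_k)+\sum_jD_j(t_j,u_{kj})+O(B+BL/q).
\end{equation}

Next we bound $t(A_i)$ from below. All nonempty classes of agent $i$ are small, and her light classes contribute only $O(B)$ to $t(x_i)$. For a heavy class $I=I_{i,c}$, take $a_j=\theta_c(u_{ij}-t_j)$. Since $|u_{ij}-t_j|\le2\eps\min\{u_{ij},t_j\}$, we have $|a_j|\le1$, and
\[
\psi(a_j)/\theta_c\le a_j^2/\theta_c\le4\eps^2\theta_cu_{ij}t_j\le(\eps/K)\,t_j.
\]
By Lemma~\ref{lem:round}, with probability at least $1-e^{-L_c}$,
\[
\sum_{j\in I}t_j(x_{ij}-Y_{ij})\le\frac\eps K\sum_{j\in I}t_jx_{ij}+\frac{4L_c}{\theta_c}.
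\]
Summing over the classes as before, with probability at least $1-\beta/n^2$,
\begin{equation}\label{eq:own}
t(A_i)\ge(1-\eps/K)\,t(x_i)-O(B+BL/q).
\end{equation}
A union bound gives \eqref{eq:other} and \eqref{eq:own} for all agents with probability at least $1-\beta$. Subtract \eqref{eq:own} from \eqref{eq:other}, apply \eqref{eq:key}, and divide by $w_i$. This proves part 3. The claim on running time follows from Lemmas~\ref{lem:market} and~\ref{lem:round}.
\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

Agents with nearly equal reports must receive nearly equal lotteries. We place the agents along the edges of a hypercube, so that this constraint prevents the algorithm from exploiting any coordinate of their tastes.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge n\ge2$, $\eps\in(0,1]$ and $K\ge1$. There are reports in $[1,3]$ with the following property. Let $X$ be a random allocation, integral or fractional, whose expected maximum envy is at most $E=\eps m/(320nK)$ for every profile with $|\vt_{ij}-\vh_{ij}|\le\eps/2$. Then for $\vt=\vh$, with probability at least $1/2$, the allocation $X$ is not $\big(1+\frac1{1500}\min\{1,\eps\phi(K)\}\big)$-Pareto optimal.
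\end{theorem}

Taking $K=n$ and a deterministic fractional $X$ shows that robust envy-freeness costs $\Omega(\min\{1,n\eps\})$. So Theorem~\ref{thm:additive} is tight up to a constant when $\eps\le1/(4n)$.

\begin{proof}
\textbf{Parameters.} Let $h=\lfloor\min\{K,n/2,1/\eps\}\rfloor\ge1$. Let $d\ge1$ be the largest integer with $hd2^d\le n$ and $\eps hd\le1$. We claim that
\begin{equation}\label{eq:hd}
\eps hd\ge\tfrac15\min\{1,\eps\phi(K)\}.
\end{equation}
If $\eps h(d+1)>1$, then $\eps hd>1/2$. This covers the case $h=\lfloor1/\eps\rfloor$. If $h=\lfloor n/2\rfloor$, then $hd\ge n/4\ge\phi(K)/4$. In the remaining case, $h=\lfloor K\rfloor$ and $8^d\ge(d+1)2^{d+1}>n/K$. Then $d\ge\ln(1+n/K)/\ln9$, and $hd\ge\phi(K)/5$.

\medskip\noindent\textbf{The instance.} Divide every edge of the cube $[-1,1]^d$ into $h$ equal segments. The endpoints of the segments are the \emph{types}, and their number $N$ is at most $hd2^d\le n$. Assign each type to $\lfloor n/N\rfloor$ agents, and assign the zero vector to the remaining agents. Write $z_i$ for the vector of agent $i$. Similarly, assign each vector in $\{-1,1\}^d$ to $\lfloor m/2^d\rfloor$ items, which accounts for $m'\ge m/2$ items, and assign the zero vector to the rest. Write $\tau_j$ for the vector of item $j$. The reports are
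\[
\vh_{ij}=2+\gamma\langle z_i,\tau_j\rangle,\qquad\gamma=\eps h/4.
\]
They lie in $[1,3]$, and $\vh_i([m])=2m$ for all $i$.

Let $Z=\sum_i\|z_i\|_1$ and $\Gamma=\gamma Zm'/n$. The average $\ell_1$ norm of a type is at least $d/2$, and at least half of the agents were assigned types. Hence $Z\ge nd/4$, and
\[
\eps hd\,m/32\le\Gamma\le m.
\]
Define $x^\circ_{ij}=\frac1n\prod_{a=1}^d(1+\sgn(z_{ia})\tau_{ja})$. The multisets of agent vectors and of item vectors are invariant under changing the sign of any one coordinate. Expanding the product therefore shows that $x^\circ$ is a fractional allocation, with $\vh_i(x^\circ_i)=2m/n+\gamma\|z_i\|_1m'/n\le3m/n$. Its total value is $2m+\Gamma$.

\medskip\noindent\textbf{Low envy forces low welfare.} Let $\bar x=\E X$, and let $i,k$ be agents whose types are the endpoints of one segment. Their reports differ by at most $2\gamma/h=\eps/2$ on each item. The true values $\vt_{ij}=\vh_{ij}+\frac\eps2\sgn(\bar x_{kj}-\bar x_{ij})$ show that
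\[
\vh_i(\bar x_k-\bar x_i)+\tfrac\eps2\|\bar x_k-\bar x_i\|_1\le E.
\]
Adding the same inequality with $i$ and $k$ exchanged gives $\|\bar x_k-\bar x_i\|_1\le4E/\eps$.

Fix a coordinate $a$. Every type is joined to its reflection in this coordinate by a path of at most $2h$ segments. Match the agents with $z_{ia}\ne0$ in pairs $i,i'$ of reflected types. Then $\|\bar x_i-\bar x_{i'}\|_1\le8hE/\eps$, and
\[
\sum_iz_{ia}\sum_j\bar x_{ij}\tau_{ja}=\frac12\sum_{i:z_{ia}\neq0}z_{ia}\sum_j(\bar x_{ij}-\bar x_{i'j})\tau_{ja}\le\frac{4hE}\eps\sum_i|z_{ia}|.
\]
Summing over $a$ and using $h\le K$, we get $\sum_i\vh_i(\bar x_i)-2m\le4\gamma ZhE/\eps\le\Gamma/40$.

\medskip\noindent\textbf{A Pareto improvement.} From now on let $\vt=\vh$, and put $\nu_i=\vh_i(X_i)+\envy(X)$. Averaging over the bundles shows that $\nu_i\ge2m/n$. So $\sum_i\nu_i-2m$ is nonnegative, and its mean is at most $\Gamma/40+nE\le\Gamma/8$. By Markov's inequality, $\sum_i\nu_i\le2m+\Gamma/4$ with probability at least $1/2$.

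On this event, set $\alpha=1+\Gamma/(9m)$. Since $\Gamma\le m$, we have $\alpha\sum_i\nu_i\le2m+\Gamma/2$. Define
\[
y_{ij}=\tfrac12x^\circ_{ij}+s_i,\qquad s_i=\frac{\alpha\nu_i-\frac12\vh_i(x^\circ_i)}{2m}.
\]
Then $s_i\ge0$ and $\sum_is_i\le1/2$, so $y$ extends to a fractional allocation. It gives agent $i$ value at least $\alpha\nu_i$, where $\nu_i>0$ and $\nu_i\ge\vh_i(X_i)$. By \eqref{eq:hd}, $\alpha\ge1+\frac1{1440}\min\{1,\eps\phi(K)\}$, which completes the proof.
\end{proof}

\subsection{The Envy--Efficiency Frontier}\label{sec:frontier}

Say that a randomized algorithm \emph{guarantees envy $E$} if its expected maximum envy is at most $E$ for all reports in $[1,3]$ and all consistent profiles. We place no restriction on its running time.

\begin{theorem}\label{thm:frontier}
Consider reports in $[1,3]$ with relative noise $\eps\in(0,1]$, and let $r=m/n\ge\ln n$. The following hold with absolute constants.
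\begin{enumerate}[leftmargin=*]
\item The least envy that a randomized algorithm can guarantee is $\Theta(1+\eps\sqrt{r\ln n})$.
\item There is a constant $C_1$ with the following property. Let $C_1(1+\eps\sqrt{r\ln n})\le E\le\eps r/320$. Then the infimum of the numbers $\eta$ for which some algorithm guarantees envy $E$ and always outputs a $(1+\eta)$-Pareto optimal allocation is
\[
\Theta\Big(\min\Big\{1,\ \frac{\eps^2r}E\ln\Big(1+\frac{nE}{\eps r}\Big)\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the lottery of Theorem~\ref{thm:upper}. Some agent $k$ has $\sum_jx_{kj}\le r$. Part 2 of that theorem, applied to her envy under $\vt=\vh$, gives $\sum_jx_{ij}\le\vh_k(x_i)=O(r)$ for every $i$. So $\mu_i=O(r)$ and $b_i=O(1)$ for every consistent profile. Integrating the tail bound in part 3 shows that the lottery guarantees envy
\begin{equation}\label{eq:guarantee}
C_0\,(1+\eps r/K+\eps K\ln n)
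\end{equation}
for an absolute constant $C_0\ge1$.

(1) The upper bound follows by taking $K=\sqrt{r/\ln n}$. For the lower bound, first let all agents value one item at $5/2$ and the others at $2$. Then every allocation has envy at least $1/2$.

Next, let all reports equal $2$, and give all agents the values $2+\eps\chi_j$, for independent uniform signs $\chi_j$. Condition on the output $A$, which is independent of the signs. Its maximum envy is the range (maximum minus minimum) of the numbers $2|A_k|+\eps\sum_{j\in A_k}\chi_j$. The range is a seminorm and the signs are symmetric. So its expectation is at least the expected range of either summand alone. If some bundle has fewer than $r/2$ items, the first summand has range at least $r\ge\eps\sqrt{r\ln n}$. Otherwise the sums of signs are $n$ independent simple random walks, each with at least $r/2\ge(\ln n)/2$ steps. By the standard lower bound on binomial tails, their expected range is $\Omega(\sqrt{r\ln n})$. Some fixed choice of signs attains the resulting bound.

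(2) For the upper bound, take $C_1=3C_0$ and $K=3C_0\eps r/E\ge1$. Each of the three terms of \eqref{eq:guarantee} is then at most $E/3$. The output is $e^{6\eps\phi(K)}$-Pareto optimal. It is also $3e^2$-Pareto optimal, because all true values lie in $[1/e,3e]$. Hence $\eta=O(\min\{1,\eps\phi(K)\})$ suffices. For the lower bound, apply Theorem~\ref{thm:lower} with $K=\eps r/(320E)\ge1$. In both cases, $\phi(K)$ is within a constant factor of $\phi(\eps r/E)$.
\end{proof}

The algorithmic version of Theorem~\ref{thm:upper} attains part 1 with $\mathrm{poly}(n,m)$ operations, since we may first increase $\eps$ to $\max\{\eps,1/m\}$. In the range of part 2, both $K$ and $1/\eps$ are $O(m)$. There it attains the stated bound in polynomial time with $\ln(1+n)$ in place of the logarithm. This has the optimal order whenever $\eps r/E\le n^{1-c}$ for a fixed $c>0$. We do not know whether the whole frontier can be reached in polynomial time.

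\appendix
\section{Missing Proofs from Section~\ref{sec:tradeoff}}\label{app}

\begin{proof}[Proof of the algorithmic part of Lemma~\ref{lem:market}]
Use the cutoff $p=0$ for every item. The number $\lambda_j$ can be found by sorting the bids, since the equation that defines it is piecewise linear in $\lambda_j^{-q}$. Write $M_j=\max_iu_{ij}$. The top bidder's share lies in $[1/n,1]$, so
\[
2\le(M_j/\lambda_j)^q\le1+n.
\]
The upper bound gives (ii) for $\delta=6\eps K\ln(1+n)$. Integrating $g$ gives
\begin{equation}\label{eq:pay}
\pi_{ij}=\kappa\big(u_{ij}^{q+1}\lambda_j^{-q}-\lambda_j\big)^+,\qquad\kappa=\frac q{n(q+1)}.
\end{equation}
In particular, the top bidder pays at least $\kappa M_j$.

Start with $w_i=1/(m\max_j\vh_{ij})$, so that every $\Pi_i$ is at most one. Let $\zeta=\xi/(n+1)$. While some agent $i$ has $\Pi_i<1-\xi$, multiply $w_i$ by $(1+\zeta)^{1/(q+1)}$.

We claim that all total payments remain at most one. If this holds before a step, then $\kappa\sum_j\lambda_j\le\kappa\sum_jM_j\le n$. Raising $w_i$ can only raise each $\lambda_j$, and \eqref{eq:pay} is nonincreasing in $\lambda_j$. So no other agent's payment rises, and $\Pi_i$ rises by at most
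\[
\zeta\kappa\sum_ju_{ij}^{q+1}\lambda_j^{-q}\le\zeta\Big(\Pi_i+\kappa\sum_j\lambda_j\Big)\le\xi.
\]
This proves the claim. It follows that $w_i\max_j\vh_{ij}\le n/\kappa$ throughout. The process therefore stops after $O\big(n(q+1)\zeta^{-1}\ln(mn/\kappa)\big)$ steps, and then (i) holds with $P=1$.

For (iii), suppose that the reports lie in $[1,3]$ and $w_i>4w_k$. Then $u_{ij}>\frac43u_{kj}$ for all $j$. By \eqref{eq:pay}, the ratio of payment to bid is nondecreasing in the bid. Hence $\Pi_i>\frac43\Pi_k\ge1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We maintain a fractional allocation $z$, starting from $x$. A coordinate is \emph{alive} if it lies in $(0,1)$. A block is \emph{active} if it has at least three alive coordinates.

Suppose that $N>0$ coordinates are alive. Consider directions $d$ that are supported on these coordinates and satisfy two sets of equations: $\sum_kd_{kj}=0$ for each item $j$ with an alive coordinate, and $\sum_{f\in Q}\alpha_fd_f=0$ for each active block $Q$. Each such item has at least two alive coordinates. So there are at most $N/2+N/3<N$ equations. By Gaussian elimination, find a nonzero solution $d$ whose support $T$ is inclusion-minimal.

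We claim that $T$ meets every block in at most four coordinates. This is clear for inactive blocks. By minimality, the solutions supported on $T$ form a line, so at least $|T|-1$ equations involve a coordinate of $T$. Each of them involves at least two coordinates of $T$, and each coordinate occurs in at most two equations. If one equation involved five or more, counting occurrences would give $5+2(|T|-2)\le2|T|$, which is false. This proves the claim.

Move $z$ to one of the two endpoints of the segment $\{z+sd:s\in\R\}\cap[0,1]^{n\times m}$, with probabilities that preserve its mean. At least one coordinate becomes integral. After at most $nm$ steps we reach an allocation $X$ with $\E X=x$. On each block $Q$, let $Y$ be the value of $z$ at the first time that $Q$ is inactive. Part (a) follows from the construction.

For part (b), define
\[
H(z)=\prod_{f\in Q}\big(1+z_f(e^{a_f}-1)\big)^{1/4}.
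\]
At most four factors vary along the segment of any step. On that segment, $H$ is therefore a constant multiple of a geometric mean of four positive affine functions, and so it is concave. Thus $H(z)$ is a supermartingale, and $\E H(Y)\le H(x)$ by optional stopping. For $s\in[0,1]$, we have $e^{as}\le1+s(e^a-1)\le\exp(s(e^a-1))$. Hence
\[
\E\exp\Big(\frac14\sum_{f\in Q}a_fY_f\Big)\le\exp\Big(\frac14\sum_{f\in Q}x_f(e^{a_f}-1)\Big).
\]
Markov's inequality gives (b).
\end{proof}

\end{document}
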